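# THE PRICE OF ADAPTATION FOR REGULARIZATION METHODS UNDER NON-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean square rates of spectral regularization methods need only two moments of the noise, provided the regularization parameter is tuned to the smoothness of the solution. We determine how much of this survives when the smoothness is unknown. For any compact injective operator and any family of source conditions, we characterize up to constant factors the mean square errors that a single estimator can attain simultaneously. The noise level and the tail bounds are assumed known. Three noise classes are treated: sub-Weibull tails, polynomial tails of order $p>2$, and independent coordinates with polynomial tails. In each class the lower bound holds for one fixed, known white noise. It is matched by spectral cut-off with a balancing rule and, under a regularity condition on the spectrum, by general methods of sufficient qualification. For singular values of order $j^{-a/d}$ and Student noise that is independent in the singular basis, adaptation over every bounded smoothness range is possible if and only if there are at least $4+4a/d$ degrees of freedom. Without independence, exponential tails cost exactly one logarithm in the squared noise level, and polynomial tails of any order cost a power.

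**AMS subject classifications.** 62G05, 62C20, 65J20

**Key words.** Statistical inverse problems, adaptive estimation, lower bounds, balancing principle, heavy tails, iterative regularization

## 1. Introduction.

We study the recovery of an element $f$ of a Hilbert space from data

$$Y=Kf+\sigma\varepsilon, \tag{1.1}$$

where $K$ is a known compact operator, $\sigma>0$ is a known noise level, and $\varepsilon$ is centered noise with covariance bounded by the identity. An estimator $\hat f$ is judged by its mean integrated square error (MISE) $\mathbf E\|\hat f-f\|^2$.

Bissantz, Hohage, Munk & Ruymgaart [4] proved, under conditions on the spectrum, that Tikhonov regularization, Landweber iteration and $\nu$-methods attain the rates of spectral cut-off within their qualification. Their noise model restricts only the first two moments, and their regularization parameter depends on the smoothness of $f$. In [4, Remark 4] they suggest removing this dependence by Lepskij's balancing principle, typically at the cost of a logarithm. We ask what the cost really is for the non-Gaussian noise that their model admits.

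For Gaussian noise the answer is well understood. Balancing rules with a logarithmic loss were analyzed by Bauer & Pereverzev [3] and Mathé & Pereverzev [15]. For mildly ill-posed problems the loss can be avoided, either by unbiased risk estimation (Cavalier *et al.* [6]) or by a refined balancing rule (Li & Werner [13]). For some severely ill-posed problems a logarithm is necessary (Tsybakov [16]).

For heavier tails, Baraud [2] obtained adaptive risk bounds in direct regression under sufficient moment conditions. Jahn [10] proved rates in probability for a modified discrepancy principle under general white noise. Heavy tails are also known to affect thresholding and sparse estimation (Averkamp & Houdré [1], Comminges *et al.* [7]). Over the source sets considered here, the noise laws we use leave the order of the minimax risk unchanged. We are not aware of earlier results that identify the cost of adaptation as a function of the tails and of the operator.

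In this paper we give an explicit criterion which is necessary and, up to a constant factor, sufficient for prescribed errors over a family of source sets to be attained by one estimator. Suppose, for example, that the singular values are of order $j^{-a/d}$. The minimax MISE at smoothness $s_i$ is then of order $\sigma^{2\gamma_i}$, where $\gamma_i=2s_i/(2s_i+2a+d)$. Among estimators that are rate optimal at $s_2$, the best rate at $s_1<s_2$ is as follows.

| Noise class | Best MISE at $s_1$ |
|---|---|
| tails $\exp(-x^\beta)$, $0<\beta\le2$ | $\big(\sigma^2(\ln\frac1\sigma)^{2/\beta-1}\big)^{\gamma_1}$ |
| tails $x^{-p}$, $p>2$ | $\sigma^{2\gamma_1(p-2\gamma_2)/(p-2\gamma_1)}$ |
| independent coordinates, tails $x^{-p}$, $p>2$ | $\sigma^{2\gamma_1}+\sigma^{2s_1(p-2\gamma_2)/((p-2)s_1+pa+d)}$ |

Thus the logarithm of the balancing principle is the true price for exponential tails, and it is too optimistic for heavier ones. The lower bounds apply to all estimators, including those that know the law of the noise. They concern the MISE in model (1.1). We make no claim about rates in probability, or about sampling models in which outlying observations can be recognized individually.

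The lower bounds rest on an idea of Lepskii [12] and Brown & Low [5]: an estimator that recovers a signal must also respond to noise that imitates it. We construct noise that imitates signals independently in every frequency band, so that the resulting errors add up. This additivity is needed for sharpness, because a continuum of source sets can be strictly harder than each of its finite subfamilies (Corollary 6).

Section 2 fixes the framework, and §3 states the main results. The least favourable noise models are constructed in §4. In §5 we treat Hilbert scales, the backwards heat equation and satellite gradiometry. The theorems of §3 are proved in §6.

## 2. Framework.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$.

**2.1. Singular system and source sets.** Let $K:\mathbb H_1\to\mathbb H_2$ be a compact injective operator between infinite-dimensional real Hilbert spaces. We take $\mathbb H_2$ to be the closure of its range. Choose orthonormal bases with $Ku_j=\sqrt{\rho_j}\,v_j$ and $\rho_1\ge\rho_2\ge\dots>0$. The data are equivalent to

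$$X_j=\langle f,u_j\rangle+\sigma_j\varepsilon_j,\qquad \sigma_j:=\sigma/\sqrt{\rho_j},\qquad \varepsilon_j:=\langle\varepsilon,v_j\rangle .$$

Put

$$V_n:=\sum_{j\le n}\sigma_j^2,\qquad V_0:=0,\qquad H_n:=\operatorname{span}(u_1,\dots,u_n).$$

An *index function* is a continuous, strictly increasing function $\Lambda$ on $[0,\infty)$ with $\Lambda(0)=0$. Its source set is

$$F_\Lambda:=\{\Lambda(K^*K)w:\|w\|\le1\}.$$

Throughout, $\mathcal L$ is an arbitrary nonempty family of index functions.

**2.2. Regularized estimators.** We select from a sequence $\hat f_0=0,\hat f_1,\hat f_2,\dots$ of one of two kinds.

(a) *Spectral cut-off:* $\hat f_n=\sum_{j\le n}X_ju_j$. No further condition on $K$ is imposed.

(b) *A general method:* $\hat f_n=\Phi_{\alpha_n}(K^*K)K^*Y$ with $\rho_{n+1}/C_\Phi\le\alpha_n\le\rho_{n+1}$. As in [4, §2.4], we require

$$|\lambda\Phi_\alpha(\lambda)|\le C_\Phi,\qquad |\alpha\Phi_\alpha(\lambda)|\le C_\Phi,\qquad |1-\lambda\Phi_\alpha(\lambda)|\,\Lambda(\lambda)\le C_\Phi\Lambda(\alpha) \tag{2.1}$$

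for all parameters $\alpha=\alpha_n$, all $\lambda$ in the spectrum of $K^*K$, and all $\Lambda\in\mathcal L$.

For $\Lambda(\lambda)=\lambda^\nu$ with $\nu$ in a bounded range, (2.1) covers Landweber iteration. It also covers iterated Tikhonov regularization and $\nu$-methods of sufficient qualification. In case (b) the high-frequency part of the noise is controlled by the following condition.

**Assumption 1.** *There is a constant $C_\rho$ such that, for all $n\ge 1$,*

$$\rho_n\le C_\rho\rho_{n+1},\qquad \sum_{j>n}\rho_j\le C_\rho\,\rho_n\,\#\{j\le n:\rho_j\le C_\rho\rho_n\}.$$

**2.3. Noise classes.** The noise is a Hilbert-space process, that is, a continuous linear map $\varphi\mapsto\langle\varepsilon,\varphi\rangle$ from $\mathbb H_2$ to square integrable random variables. We always assume

$$\mathbf E\langle\varepsilon,\varphi\rangle=0,\qquad \mathbf E\langle\varepsilon,\varphi\rangle^2\le\|\varphi\|^2. \tag{2.2}$$

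The noise is *white* if equality holds for all $\varphi$. When $K^*K$ has finite trace, (2.2) implies the conditions on the stochastic noise in [4, Assumption 1].

Fix $M>0$, $0<\beta\le2$ and $p>2$. We consider three subclasses of (2.2).

- $\mathcal W_\beta$: for all $r\ge2$ and all unit vectors $\varphi$, $\ (\mathbf E|\langle\varepsilon,\varphi\rangle|^r)^{1/r}\le Mr^{1/\beta}$.
- $\mathcal P_p$: for all $x>0$ and all unit vectors $\varphi$, $\ \mathbf P(|\langle\varepsilon,\varphi\rangle|>x)\le(M/x)^p$.
- $\mathcal I_p$: in some orthonormal basis $(e_i)$ the variables $\langle\varepsilon,e_i\rangle$ are independent and satisfy $\mathbf P(|\langle\varepsilon,e_i\rangle|>x)\le(M/x)^p$ for all $x>0$.

The cases $\beta=2$ and $\beta=1$ are sub-Gaussian and sub-exponential noise. The basis in $\mathcal I_p$ need not be known.

**2.4. Risk profiles.** A *profile* is a bounded family $b=(b_\Lambda)_{\Lambda\in\mathcal L}$ with $b_0:=\inf_\Lambda b_\Lambda>0$. An estimator *attains* $b$ under a given noise if

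$$\sup_{f\in F_\Lambda}\mathbf E\|\hat f-f\|^2\le b_\Lambda\qquad\text{for every }\Lambda\in\mathcal L .$$

With the convention $\inf\emptyset=\infty$, define

$$t_0:=b_0,\qquad t_n=t_n(b):=\inf\{b_\Lambda:\ \Lambda\in\mathcal L,\ \Lambda(\rho_n)^2>b_\Lambda\},\quad n\ge1. \tag{2.3}$$

This sequence is nondecreasing. The number $t_n$ is the smallest error demanded on a source set for which the $n$-th coordinate cannot be ignored.

## 3. MISE bounds.

**3.1. The criterion.** Put

$$L_n:=2+\max\{0,\ln(V_n/b_0)\},\qquad T_n:=L_n^{2/\beta-1}V_n+L_n^{2/\beta}\sigma_n^2 .$$

We call $b$ *feasible* for a noise class if $t_n\ge V_n$ for all $n\ge1$ and the corresponding condition below holds:

$$\mathcal W_\beta:\qquad t_n\ge T_n\quad\text{for all }n\ge1, \tag{3.1}$$

$$\mathcal P_p:\qquad \sum_{n\ge1}\sigma_n^2\,(V_n/t_n)^{p/2-1}\le b_0, \tag{3.2}$$

$$\mathcal I_p:\qquad \sum_{n\ge1}\sigma_n^2\,(\sigma_n^2/t_n)^{p/2-1}\le b_0. \tag{3.3}$$

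Terms with $t_n=\infty$ are zero. The inequalities $t_n\ge V_n$ express the usual balance of bias and variance. Conditions (3.1)–(3.3) are the additional cost of adaptation.

**Remark 1.** For $\kappa\ge1$ we have $t_n(\kappa b)\ge\kappa\, t_n(b)$, and passing from $b$ to $\kappa b$ does not increase $T_n$. Hence, if $b$ satisfies the defining inequalities up to a factor $\kappa$, then $\kappa b$ is feasible.

**3.2. Lower bound.**

**Theorem 2.** *For each of the three classes there is a white noise $\varepsilon^*$ with the following properties.*

1. *Its law depends only on $K$ and on $\beta$ or $p$, and it belongs to the class whenever $M\ge M_0$.*
2. *For every $\sigma>0$, every family $\mathcal L$ and every profile $b$: if some estimator attains $b$ under $\varepsilon^*$, then $Cb$ is feasible.*

*The constants $M_0$ and $C$ depend only on $\beta$ or $p$. For $\mathcal I_p$, the coordinates $\varepsilon^*_j$ are independent standardized Student variables with $p$ degrees of freedom.*

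**3.3. A matching parameter choice.** Let $b$ be feasible. Since $V_n\to\infty$ and $b$ is bounded, there is a largest $\bar n\ge0$ with $t_{\bar n}<\infty$. We use the balancing principle in the form of Goldenshluger & Lepski [8]. For a constant $A_0$ put $\delta_n:=\sqrt{A_0t_n}$ and

$$D_n:=\max_{n\le m\le\bar n}\big(\|\hat f_m-\hat f_n\|-2\delta_m\big)_+ . \tag{3.4}$$

Let $\hat n$ be the smallest minimizer of $D_n+2\delta_n$ over $0\le n\le\bar n$. In case (b) this rule does not use the singular vectors.

**Theorem 3.** *Let $b$ be feasible for one of the three classes. Let $(\hat f_n)$ be spectral cut-off, or a general method as in §2.2(b) with Assumption 1 satisfied. For a suitable $A_0$, the estimator $\hat f_{\hat n}$ attains $Cb$ under every noise in the class. The constants $A_0$ and $C$ depend only on $M$ and on $\beta$ or $p$, and in case (b) also on $C_\Phi$ and $C_\rho$.*

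Together, the two theorems show that one known law is as hard as its whole class, up to constants. They also show that the choice of a single regularization parameter achieves every profile that any estimator can achieve, again up to constants.

## 4. Least favourable noise models.

The noise in Theorem 2 is conditionally Gaussian, with a level that varies at random between frequency bands. Define

$$n_0:=0,\qquad n_{k+1}:=\min\{n>n_k:V_n\ge2V_{n_k}\},\qquad J_k:=\{n_{k-1}+1,\dots,n_k\}.$$

These indices do not depend on $\sigma$, and $n_1=1$. For $k\ge1$,

$$\tfrac12V_{n_k}\le\sum_{j\in J_k}\sigma_j^2\le V_{n_k},\qquad V_n<2V_{n_k}\quad\text{for }n_k\le n<n_{k+1}. \tag{4.1}$$

Let $B>0$ satisfy $\mathbf EB^2=1$. Let $B_1,B_2,\dots$ be copies of $B$, let $G,G_1,G_2,\dots$ be standard normal, and let all these variables be independent. We define two white noises by

$$\varepsilon^{\rm bl}_j:=B_kG_j\quad(j\in J_k),\qquad\qquad \varepsilon^{\rm ind}_j:=B_jG_j .$$

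Write $g$ for the density of $BG$, and $h$ for the density of $B^2$ when it exists.

**4.1. Polynomial tails.** Take $B^2=(p-2)/\chi_p^2$. Then $BG$ is a standardized Student variable, and

$$h(x)\asymp x^{-p/2-1}\quad(x\ge1),\qquad g(z)\asymp(1+|z|)^{-p-1}. \tag{4.2}$$

We set $\varepsilon^*=\varepsilon^{\rm bl}$ for $\mathcal P_p$, and $\varepsilon^*=\varepsilon^{\rm ind}$ for $\mathcal I_p$.

**4.2. Sub-Weibull tails.** For $\beta=2$ take $B=1$. For $\beta<2$ take $h(x)$ proportional to $\exp(-(x/x_0)^{\beta/(2-\beta)})$ on $(0,\infty)$, with $x_0$ chosen so that $\mathbf EB^2=1$. In both cases

$$(\mathbf EB^r)^{1/r}\lesssim r^{1/\beta-1/2}\quad (r\ge2),\qquad g(z)\gtrsim\exp(-C|z|^\beta). \tag{4.3}$$

For $\beta<2$, the second bound follows by restricting the mixture to $B^2\in[u,2u]$ with $u=\max(1,|z|)^{2-\beta}$. We set $\varepsilon^*=(\varepsilon^{\rm bl}+\varepsilon^{\rm ind})/\sqrt2$, using independent versions of the two summands.

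**Proposition 4.** *If $M$ is large enough in terms of $p$ or $\beta$, both noises of §4.1 belong to $\mathcal P_p$, the second of them belongs to $\mathcal I_p$, and the noise $\varepsilon^*$ of §4.2 belongs to $\mathcal W_\beta$.*

*Proof.* For either construction and any unit vector $\varphi$, the variable $\langle\varepsilon,\varphi\rangle$ has the law of $\sqrt S\,G$, where $S$ is a convex combination of the $B_k^2$.

In §4.1, convexity gives $\mathbf E(S-x)_+\le\mathbf E(B^2-x)_+\lesssim x^{1-p/2}$. Hence $\mathbf P(S>2x)\lesssim x^{-p/2}$, and conditioning on $G$ gives $\mathbf P(\sqrt S|G|>x)\lesssim x^{-p}\,\mathbf E|G|^p$.

In §4.2, convexity gives $\mathbf ES^{r/2}\le\mathbf EB^r$. Now use (4.3) and $(\mathbf E|G|^r)^{1/r}\le\sqrt r$. ∎

## 5. Applications.

In this section lower bounds refer to the noise $\varepsilon^*$, and upper bounds hold uniformly over the noise class. Constants may depend on everything except $\sigma$, and $\sigma\searrow0$.

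**5.1. Operators in Hilbert scales.** Assume $\rho_j\asymp j^{-2a/d}$ with $a,d>0$. This holds for $a$-times smoothing operators on $d$-dimensional closed manifolds [4, §5.3]. Let $F_s$ be the source set of $\Lambda_s(\lambda)=\lambda^{s/(2a)}$. Put

$$D:=2a+d,\qquad \gamma(s):=\frac{2s}{2s+D}.$$

Then $\Lambda_s(\rho_n)^2\asymp n^{-2s/d}$ and $V_n\asymp n\sigma_n^2\asymp\sigma^2n^{D/d}$. The minimax MISE on $F_s$ is of order $\sigma^{2\gamma(s)}$.

Fix $0<s_1<s_2$ and write $\gamma_i=\gamma(s_i)$. If $a>d/2$, Assumption 1 holds. In that case the upper bounds below apply to each of the general methods named in §2.2 whose qualification is at least $s_2/(2a)$.

**Corollary 5.** *Among estimators whose MISE is $O(\sigma^{2\gamma_2})$ uniformly on $F_{s_2}$, the best order of the maximal MISE on $F_{s_1}$ is the one given in the table of §1.*

*Proof.* Consider a profile $(b_1,b_2)$ with $b_1$ small and $b_2\asymp\sigma^{2\gamma_2}$. Let $N_i$ be the largest $n$ with $\Lambda_{s_i}(\rho_n)^2>b_i$. Then

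$$N_i\asymp b_i^{-d/(2s_i)},\qquad V_{N_i}\asymp\sigma^2b_i^{1-1/\gamma_i},\qquad t_n\le b_1\quad(n\le N_1).$$

Feasibility forces $V_{N_1}\le b_1$, that is, $b_1\gtrsim\sigma^{2\gamma_1}$. For the three classes it also forces, respectively,

$$T_{N_1}\le b_1,\qquad \sigma^pb_1^{\,1-p/(2\gamma_1)}\lesssim b_2,\qquad \sigma^pN_1^{pa/d+1}b_1^{1-p/2}\lesssim b_2. \tag{5.1}$$

If $b_1\le\sigma^{2\gamma_1-\eta}$ for a small fixed $\eta>0$, then $L_{N_1}\gtrsim\ln(1/\sigma)$ because $\gamma_1<\gamma_2$. Otherwise $b_1$ already exceeds the first entry of the table. Solving (5.1) for $b_1$ and applying Theorem 2 gives the three lower bounds.

Conversely, let $b_1$ be the entry of the table, so that $b_0=b_2$. For $n\le N_2$ we have $t_n=b_2\gtrsim V_{N_2}$. These indices satisfy $T_n\lesssim t_n$ and contribute $O(b_2)$ to (3.2) and (3.3). For $N_2<n\le N_1$ we have $t_n=b_1\gtrsim V_{N_1}$, and these indices are controlled by the left sides of (5.1). In the first case we use $L_{N_1}\lesssim\ln(1/\sigma)$ and $L_{N_1}\sigma_{N_1}^2\lesssim V_{N_1}$. All other $t_n$ are infinite. Remark 1 and Theorem 3 complete the proof. ∎

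As $p\searrow2$, the exponent for $\mathcal P_p$ tends to $4s_1/(2s_2+D)$. This is the exponent of the squared bias on $F_{s_1}$ of the cut-off estimator tuned to $s_2$. So the gain from using the data to choose the parameter vanishes as one approaches the noise model of [4].

We now turn to a whole interval of smoothness indices.

**Corollary 6.**

1. *For $\mathcal I_p$, the minimax rates are attainable uniformly in $s\in[s_1,s_2]$ if and only if*
$$p\ge p^*:=2+\frac{4D\,(s_2-s_1)}{d\,(2s_2+D)} .$$
*They are attainable on every such interval if and only if $p\ge4+4a/d$.*
2. *For $\mathcal W_\beta$, the rates $(\sigma^2(\ln\frac1\sigma)^{2/\beta-1})^{\gamma(s)}$ are attainable uniformly in $s\in[s_1,s_2]$. The minimax rates are attainable there if and only if $\beta=2$.*
3. *For $\mathcal P_p$, the rates $b_s=\sigma^{2\gamma(s)(p-2\gamma_2)/(p-2\gamma(s))}$ are attainable on every finite subset of $[s_1,s_2]$, but not uniformly on the interval.*

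*Proof.* 1. In the last row of the table, the second term is $O(\sigma^{2\gamma_1})$ exactly when $p\ge p^*$. This proves necessity.

For the profile $\sigma^{2\gamma(s)}$ we have $t_n\gtrsim V_n\asymp n\sigma_n^2$. Moreover, $t_n=\infty$ unless $n\lesssim N:=\sigma^{-2d/(2s_1+D)}$. A computation gives

$$\frac{2a}d+2-\frac{p^*}2=\frac Dd\cdot\frac{2s_1+D}{2s_2+D}>0 .$$

For $p\ge p^*$, the sum in (3.3) is therefore at most a constant times

$$\sigma^2\sum_{n\lesssim N}n^{2a/d+1-p^*/2}\asymp\sigma^2N^{2a/d+2-p^*/2}=\sigma^{2\gamma_2}.$$

Remark 1 and Theorem 3 give sufficiency. Finally, $p^*$ increases to $4+4a/d$ as $s_2\to\infty$.

2. Define $N_s$ for the stated profile as $N_i$ was defined above. Then $T_{N_s}\lesssim(\ln\frac1\sigma)^{2/\beta-1}V_{N_s}$, which is of the order of the stated rate, uniformly in $s$. Since $T_n$ is nondecreasing, $T_n\lesssim t_n$ for all $n$. The last assertion follows from Corollary 5.

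3. Here $\min_sb_s=\sigma^{2\gamma_2}$, $V_{N_s}\lesssim b_s$ and $V_{N_s}^{p/2}b_s^{1-p/2}\asymp\sigma^{2\gamma_2}$. For a finite subfamily, the sum in (3.2) is thus $O(\sigma^{2\gamma_2})$.

Now consider the profile $\kappa b$ on the whole interval, with $\kappa$ fixed. For each $s$, the indices $N_s/2<n\le N_s$ contribute at least $c_\kappa\sigma^{2\gamma_2}$ to (3.2). Up to constants, $N_s$ is a power of $1/\sigma$ with exponent proportional to $(1-\gamma(s))/(p-2\gamma(s))$. This exponent is continuous and, since $p>2$, strictly decreasing in $s$. So at least $c\ln(1/\sigma)$ of these ranges of indices are pairwise disjoint, and (3.2) fails for small $\sigma$. ∎

For numerical differentiation, where $a=d=1$, the threshold in part 1 is eight degrees of freedom.

**5.2. Backwards heat equation and satellite gradiometry.** For the backwards heat equation, Weyl's law gives $-\ln\rho_n\sim cn^{2/d}$. In satellite gradiometry, the eigenvalues are of order $(1+\ell)^4r^{-2\ell}$ with multiplicity $2\ell+1$, where $r>1$ is the radius of the orbit; see [4, §§5.1–5.2]. Both problems satisfy

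$$\frac{\ln\rho_{n+1}}{\ln\rho_n}\to1,\qquad \frac{\ln n}{\ln\rho_n}\to0, \tag{5.2}$$

and the second also satisfies Assumption 1. Under logarithmic source conditions no adaptation is needed, since the choice $\alpha\asymp\sigma$ in [4] does not involve the smoothness. Under Hölder source conditions, even independent Student noise has a polynomial price, however many degrees of freedom it has.

**Corollary 7.** *Assume (5.2). Let $\Lambda_i(\lambda)=\lambda^{\nu_i}$ with $0<\nu_1<\nu_2$, and put*

$$\gamma_i=\frac{2\nu_i}{2\nu_i+1},\qquad e=2\gamma_1\,\frac{p-2\gamma_2}{p-2\gamma_1}<2\gamma_1 .$$

*Under the independent Student noise of §4.1, an estimator with MISE at most $\sigma^{2\gamma_2+o(1)}$ on $F_{\Lambda_2}$ has maximal MISE at least $\sigma^{e+o(1)}$ on $F_{\Lambda_1}$. For each $\eta\in(0,e)$, the rates $\sigma^{e-\eta}$ on $F_{\Lambda_1}$ and $\sigma^{2\gamma_2-\eta}$ on $F_{\Lambda_2}$ are simultaneously attainable over $\mathcal P_p$.*

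*Proof.* Let $b_1,b_2$ be positive powers of $\sigma$, and define $N_i$ as before. By (5.2) and $\sigma_n^2\le V_n\le n\sigma_n^2$, both $\sigma_{N_i}^2$ and $V_{N_i}$ equal $\sigma^2b_i^{1-1/\gamma_i+o(1)}$.

The term $n=N_1$ in (3.3) is therefore at least $\sigma^pb_1^{1-p/(2\gamma_1)+o(1)}$. Feasibility requires it to be at most $b_2$, which gives the lower bound.

For the two stated rates we have $V_{N_i}=o(b_i)$. The sum in (3.2) is at most $V_{N_2}+V_{N_1}^{p/2}b_1^{1-p/2}=o(b_2)$, so Theorem 3 applies. ∎

## 6. Appendix: Proofs and auxiliary results.

We first rewrite (3.2) in terms of the bands of §4.

**Lemma 8.** *For every nondecreasing sequence $t_n\in(0,\infty]$,*

$$\sum_{n\ge1}\sigma_n^2(V_n/t_n)^{p/2-1}\asymp\sum_{k\ge1}V_{n_k}^{p/2}\,t_{n_k}^{1-p/2},$$

*with constants depending only on $p$.*

*Proof.* By (4.1), the indices $n_k\le n<n_{k+1}$ contribute at most $(2V_{n_k})^{p/2}t_{n_k}^{1-p/2}$ to the left side. For the converse, note that $t_n\le t_{n_k}$ on $J_k$ and that

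$$\sum_{n\in J_k}\sigma_n^2V_n^{p/2-1}\ge\int_{V_{n_k}/2}^{V_{n_k}}x^{p/2-1}\,dx\gtrsim V_{n_k}^{p/2}.\qquad∎$$

In the next two lemmas the noise is $\varepsilon^{\rm bl}$ or $\varepsilon^{\rm ind}$, and $\hat f$ is a possibly randomized estimator that attains $b$. We write $t_n=t_n(\kappa b)$, where $\kappa$ is a sufficiently large constant depending only on the law of $B$. Expectation under $f=0$ is denoted by $\mathbf E_0$. Since zero lies in every source set,

$$\mathbf E_0\|\hat f\|^2\le b_0. \tag{6.1}$$

**Lemma 9.** *If $t_n<\infty$, then*

$$\mathbf E\|\hat f-f\|^2\le t_n/\kappa\qquad\text{for all }f\in H_n\text{ with }\|f\|^2\le t_n. \tag{6.2}$$

*Moreover, $t_n\ge48V_n$ for all $n$.*

*Proof.* Let $f$ be as in (6.2). If $\Lambda(\rho_n)^2>\kappa b_\Lambda$, then $\|f\|^2\le t_n\le\kappa b_\Lambda<\Lambda(\rho_n)^2$. Hence $f\in F_\Lambda$, and the MISE at $f$ is at most $b_\Lambda$. Taking the infimum over these $\Lambda$ gives (6.2).

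For the second claim, let $\theta^2=\min(1,t_n/V_n)$ and draw $f=\theta\sum_{j\le n}\pm\sigma_ju_j$ with independent uniform signs. Revealing all the $B_k$ can only reduce the Bayes risk. Given the $B_k$, the coordinates are independent Gaussian two-point problems. A coordinate whose scale satisfies $B_k^2\ge1/2$ has Bayes risk at least an absolute constant times $\theta^2\sigma_j^2$. Since $\mathbf P(B^2\ge1/2)>0$, (6.2) yields

$$t_n/\kappa\ge c\min(t_n,V_n).$$

Choose $\kappa\ge48/c$. ∎

The next lemma is the main step of the lower bound. Let $\Pi_J$ be the orthogonal projection onto $\operatorname{span}(u_j:j\in J)$.

**Lemma 10.**

1. *Let the noise be $\varepsilon^{\rm bl}$, let $B^2$ have density $h$, and let $t:=t_{n_k}<\infty$. With $x:=t/(48\sum_{j\in J_k}\sigma_j^2)$,*
$$\mathbf E_0\|\Pi_{J_k}\hat f\|^2\gtrsim t\,x\inf_{[x,4x]}h .$$
2. *Let the noise be $\varepsilon^{\rm ind}$ and let $t:=t_n<\infty$. With $y:=\sqrt t/\sigma_n$,*
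$$\mathbf E_0\langle\hat f,u_n\rangle^2\gtrsim t\,y\inf_{[-3y,3y]}g .$$

*Proof.* By Lemma 9 we have $x,y\ge1$. Let $J=J_k$ in part 1 and $J=\{n\}$ in part 2. We shall construct a random signal $F=\Pi_JF$, independent of the noise, and an event $\Omega$ that depends only on $F$ and on the noise variables attached to $J$. They will satisfy

$$\mathbf P(\Omega)\ge\tfrac1{48},\qquad \tfrac t{96}\le\|F\|^2\le t\ \text{ on }\Omega, \tag{6.3}$$

and, when the data are generated with signal $F$,

$$\mathbf P\big((X_j)_{j\in J}\in\cdot\,,\ \Omega\big)\le Q\;\mathbf P_0\big((X_j)_{j\in J}\in\cdot\,\big). \tag{6.4}$$

Under both laws, the coordinates outside $J$ are pure noise and are independent of all variables attached to $J$. Hence (6.4) extends to the full data. Together with (6.2) and (6.3), this gives

$$Q\,\mathbf E_0\|\Pi_J\hat f\|^2\ge\mathbf E\big[\|\Pi_J\hat f\|^2\mathbf 1_\Omega\big]\ge\tfrac12\mathbf E\big[\|F\|^2\mathbf 1_\Omega\big]-\mathbf E\big[\|\hat f-F\|^2\mathbf 1_\Omega\big]\ge\frac t{9216}-\frac t\kappa\gtrsim t .$$

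It remains to construct $F$ and $\Omega$ and to compute $Q$.

*Part 1.* Let $U$ be uniform on $[x,2x]$ and let $G_j'$ be standard normal, all independent. Put

$$F=\sqrt U\sum_{j\in J}\sigma_jG_j'u_j,\qquad S=\frac{\sum_{j\in J}\sigma_j^2G_j'^2}{\sum_{j\in J}\sigma_j^2},\qquad \Omega=\{\tfrac12\le S\le24,\ B_k^2\le2\}.$$

We have $\mathbf ES=1$ and $\mathbf ES^2\le3$. The Paley–Zygmund and Markov inequalities give $\mathbf P(\frac12\le S\le24)\ge\frac1{12}-\frac1{24}$. Also $\mathbf P(B_k^2\le2)\ge\frac12$. This proves (6.3).

Given $U$ and $B_k$, the vector $(X_j/\sigma_j)_{j\in J}$ is centered Gaussian with covariance $(U+B_k^2)I$. Restricted to the event $\{B_k^2\le2\}\supset\Omega$, the variable $U+B_k^2$ has a sub-probability density which is bounded by $1/x$ and supported in $[x,4x]$. Under $f=0$, the vector is a mixture of the same Gaussian laws with mixing density $h$. So (6.4) holds with $Q=1/(x\inf_{[x,4x]}h)$.

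*Part 2.* Let $U$ be uniform on $[y/2,y]$. Put $F=\sigma_nUu_n$ and $\Omega=\{|\varepsilon_n|\le2\}$. Then (6.3) holds. Restricted to $\Omega$, the variable $X_n/\sigma_n=U+\varepsilon_n$ has a sub-probability density which is bounded by $2/y$ and supported in $[-3y,3y]$. So (6.4) holds with $Q=2/(y\inf_{[-3y,3y]}g)$. ∎

*Proof of Theorem 2.* Part 1 is Proposition 4. For part 2, Lemma 9 gives $t_n\ge V_n$. By Remark 1, it suffices to verify (3.1)–(3.3) for $\kappa b$ up to constant factors.

For $\mathcal P_p$, combine (6.1), Lemma 10.1, (4.1) and (4.2):

$$b_0\ge\sum_k\mathbf E_0\|\Pi_{J_k}\hat f\|^2\gtrsim\sum_kV_{n_k}^{p/2}t_{n_k}^{1-p/2}.$$

Lemma 8 turns this into (3.2). For $\mathcal I_p$, Lemma 10.2 gives in the same way $b_0\gtrsim\sum_n\sigma_n^pt_n^{1-p/2}$, which is (3.3).

Now consider $\mathcal W_\beta$. The statistician can simulate either summand of $\varepsilon^*$ and add it to the data. Hence $b$ is attained by randomized estimators under each of $\varepsilon^{\rm bl}$ and $\varepsilon^{\rm ind}$, at noise level $\sigma/\sqrt2$. This change of level only halves $V_n$ and $\sigma_n^2$. From (6.1), Lemma 10.2, (4.3) and $t_n\ge V_n$ we get

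$$b_0\gtrsim V_n\exp\big(-C(t_n/\sigma_n^2)^{\beta/2}\big).$$

Since $t_n\ge\sigma_n^2$, it follows that $t_n\gtrsim L_n^{2/\beta}\sigma_n^2$.

For $\beta<2$, Lemma 10.1 similarly gives

$$b_0\gtrsim V_{n_k}\exp\big(-C(t_{n_k}/V_{n_k})^{\beta/(2-\beta)}\big).$$

Thus $t_n\gtrsim L_n^{2/\beta-1}V_n$ for $n=n_k$. This extends to all $n$ by (4.1) and the monotonicity of $t_n$. For $\beta=2$ the same bound is Lemma 9. Replacing $b_0$ by $\kappa b_0$ does not increase $L_n$, so (3.1) holds up to a constant. ∎

We turn to the upper bound. For $n\ge1$ define weights

$$w_{n,j}:=\sigma_j^2\quad(j\le n),\qquad w_{n,j}:=\begin{cases}0&\text{in case (a)},\\ \sigma_n^2\rho_j/\rho_n&\text{in case (b)}\end{cases}\quad(j>n),$$

and put $Z_n:=\sum_jw_{n,j}\varepsilon_j^2$. In case (b) we have $w_{n,j}=\sigma^2\min(1/\rho_j,\rho_j/\rho_n^2)$. So in both cases $Z_n$ is nondecreasing in $n$. Moreover,

$$\|\hat f_n-\mathbf E\hat f_n\|^2\le C_1Z_n,\qquad \max_jw_{n,j}\le\sigma_n^2,\qquad \sum_jw_{n,j}^r\lesssim\sum_{j\le n}\sigma_j^{2r}\quad(r=1,\ p/2). \tag{6.5}$$

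In case (a) this is immediate. In case (b), the first bound follows from (2.1) and $\alpha_n\gtrsim\rho_n$. The last follows from Assumption 1, because

$$\sum_{j>n}w_{n,j}^r\le\sigma_n^{2r}\sum_{j>n}\frac{\rho_j}{\rho_n}\lesssim\sigma_n^{2r}\,\#\{j\le n:\sigma_j^2\ge\sigma_n^2/C_\rho\}.$$

The following deviation bounds use standard tools. The Gaussian averaging in part 1 is known; compare [9, 11]. Part 2 is of Fuk–Nagaev type and uses Talagrand's inequality in the following form (see [14]). Let $\xi_i$ be independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\le y$ and $\sum_i\mathbf E\langle\xi_i,\varphi\rangle^2\le v^2$ for all unit vectors $\varphi$. Then, for $u>0$ and an absolute constant $C$,

$$\mathbf P\Big(\big\|\textstyle\sum_i\xi_i\big\|>C\big(\mathbf E\big\|\sum_i\xi_i\big\|+v\sqrt u+yu\big)\Big)\le e^{-u}. \tag{6.6}$$

**Lemma 11.**

1. *If $\varepsilon\in\mathcal W_\beta$ and $L\ge1$, then $(\mathbf EZ_n^L)^{1/L}\lesssim L^{2/\beta-1}V_n+L^{2/\beta}\sigma_n^2$.*
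2. *If $\varepsilon\in\mathcal I_p$, there is a constant $C_2$ such that $\mathbf P(Z_n>C_2x)\lesssim x^{-p/2}\sum_{j\le n}\sigma_j^p$ for all $x\ge V_n$.*

*Proof.* Infinite sums are handled by truncating and passing to the limit.

1. Let $G_j$ be independent standard normal variables, independent of $\varepsilon$, and let $r=2L$. Conditioning first on $\varepsilon$ and then on $(G_j)$ gives

$$\mathbf E|G|^r\;\mathbf EZ_n^{r/2}=\mathbf E\Big|\Big\langle\varepsilon,\sum_j\sqrt{w_{n,j}}\,G_jv_j\Big\rangle\Big|^r\le(Mr^{1/\beta})^r\,\mathbf E\Big(\sum_jw_{n,j}G_j^2\Big)^{r/2}.$$

By Gaussian concentration and (6.5), the $r$-th root of the last expectation is at most $C(\sqrt{V_n}+\sqrt r\,\sigma_n)$. Since $(\mathbf E|G|^r)^{1/r}\gtrsim\sqrt r$, the claim follows.

2. Define an operator $R$ by $Rv_j=\sqrt{w_{n,j}/x}\;u_j$, and put $\xi_i=\langle\varepsilon,e_i\rangle Re_i$. Then $Z_n=x\|\sum_i\xi_i\|^2$. Let

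$$\vartheta:=x^{-p/2}\sum_{j\le n}\sigma_j^p\le1,\qquad y:=\vartheta^{1/(2p)}\le1 .$$

By (6.5), $\sum_i\|Re_i\|^2\lesssim1$ and $\|R\|\le\vartheta^{1/p}\le y$. Jensen's inequality, applied to $\|Re_i\|^2=\sum_j(w_{n,j}/x)\langle e_i,v_j\rangle^2$, gives $\sum_i\|Re_i\|^p\lesssim\vartheta$. Hence

$$\sum_i\mathbf P(\|\xi_i\|>z)\lesssim\vartheta z^{-p},\qquad z>0 .$$

The probability that some $\|\xi_i\|$ exceeds $1$ is therefore $O(\vartheta)$. By independence, the probability that two of them exceed $y$ is $O((\vartheta y^{-p})^2)=O(\vartheta)$. Outside these two events,

$$\Big\|\sum_i\xi_i\Big\|\le1+\Big\|\sum_i\xi_i'\Big\|,\qquad \xi_i':=\xi_i\mathbf 1_{\{\|\xi_i\|\le y\}} .$$

Since $\mathbf E\xi_i=0$, we have $\|\sum_i\mathbf E\xi_i'\|\lesssim\vartheta y^{1-p}\le1$. The vectors $\xi_i'-\mathbf E\xi_i'$ are bounded by $2y$. Their sum has expected norm $O(1)$, and we may take $v=\|R\|\le y$ in (6.6). With $u=1/y$, their sum exceeds a constant in norm with probability at most $e^{-1/y}\lesssim y^{2p}=\vartheta$. ∎

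**Lemma 12.** *If $b$ is feasible for a class, there is a constant $A$ such that every noise in the class satisfies*

$$\mathbf E\max_{1\le n\le\bar n}(Z_n-At_n)_+\lesssim b_0 ,$$

*where now $t_n=t_n(b)$.*

*Proof.* Consider $\mathcal P_p$ first, and let $W=\sum_jw_{n,j}\lesssim V_n$. By convexity,

$$\mathbf E(Z_n-t)_+\le\sup_j\mathbf E(W\varepsilon_j^2-t)_+\lesssim V_n^{p/2}t^{1-p/2}.$$

By the monotonicity of $Z_n$ and $t_n$, and by (4.1),

$$\mathbf E\max_n(Z_n-t_n)_+\le\sum_{k\ge1}\mathbf E(Z_{n_{k+1}-1}-t_{n_k})_+\lesssim\sum_{k\ge1}V_{n_k}^{p/2}t_{n_k}^{1-p/2}.$$

Lemma 8 and (3.2) give the claim with $A=1$.

For the other two classes we group the indices by the size of $t_n$. For $l\ge0$, let $m_l$ be the largest $n\ge1$ with $2^lb_0\le t_n<2^{l+1}b_0$. Values of $l$ for which no such $n$ exists are omitted. Then

$$\max_n(Z_n-At_n)_+\le\sum_l\big(Z_{m_l}-\tfrac A2t_{m_l}\big)_+ . \tag{6.7}$$

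For $\mathcal I_p$, take $A=2C_2$ and integrate the bound of Lemma 11.2 over $x\ge t_{m_l}\ge V_{m_l}$. The expectation of (6.7) is then at most a constant times

$$\sum_lt_{m_l}^{1-p/2}\sum_{j\le m_l}\sigma_j^p=\sum_j\sigma_j^p\sum_{l:\,m_l\ge j}t_{m_l}^{1-p/2}\lesssim\sum_j\sigma_j^pt_j^{1-p/2}\le b_0 .$$

Here the sum over $l$ is dominated by a geometric series because $p>2$.

For $\mathcal W_\beta$, write $Z,t,L,T$ for the values at $n=m_l$. Lemma 11.1 gives $\mathbf EZ^L\le(C_3T)^L$. Take $A=2e^3C_3$. Since $T\le t$ and $L\ge2$,

$$\mathbf E\big(Z-\tfrac A2t\big)_+\le\big(\tfrac A2t\big)^{1-L}\,\mathbf EZ^L\lesssim t\,e^{-3L}(T/t)^2 .$$

We have $T\le2L^{2/\beta}V_n\le2L^{2/\beta}e^Lb_0$. The right side is therefore at most $Cb_0^2/t\le C2^{-l}b_0$. Summing over $l$ completes the proof. ∎

*Proof of Theorem 3.* Let $A_0=C_1A$, and put

$$\zeta:=\max_{0\le m\le\bar n}\big(\|\hat f_m-\mathbf E\hat f_m\|-\delta_m\big)_+ .$$

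By (6.5) and Lemma 12, $\mathbf E\zeta^2\lesssim b_0$.

Fix $\Lambda\in\mathcal L$ and $f\in F_\Lambda$. Let $n$ be the largest index with $\Lambda(\rho_n)^2>b_\Lambda$, or $n=0$ if there is none. Then $t_n\le b_\Lambda$, so $n\le\bar n$ and $\delta_n^2\le A_0b_\Lambda$. For $m\ge n$, the bias of $\hat f_m$ is at most

$$C\Lambda(\rho_{m+1})\le C\sqrt{b_\Lambda}=:\eta .$$

Hence $\|\hat f_m-f\|\le\eta+\zeta+\delta_m$ for $n\le m\le\bar n$. As $\delta_m$ is nondecreasing, (3.4) gives $D_n\le2\eta+2\zeta$. By the definition of $\hat n$,

$$D_{\hat n}+2\delta_{\hat n}\le2(\eta+\zeta+\delta_n).$$

If $\hat n\ge n$, then

$$\|\hat f_{\hat n}-f\|\le\eta+\zeta+\delta_{\hat n}\le2\eta+2\zeta+\delta_n .$$

If $\hat n<n$, then

$$\|\hat f_{\hat n}-f\|\le D_{\hat n}+2\delta_n+\|\hat f_n-f\|\le3\eta+3\zeta+5\delta_n .$$

Squaring and taking expectations gives $\mathbf E\|\hat f_{\hat n}-f\|^2\lesssim b_\Lambda+b_0\le2b_\Lambda$. ∎
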